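# Covariance-Free Sparse Bayesian Learning at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse Bayesian learning (SBL) can be run without a covariance matrix by estimating posterior variances from random probes. For dictionaries with restricted isometry constant $\delta$, Lin, Song, Bilgic and Ba bounded the error of one such estimate by $O(\delta/\sqrt K)$, using $K$ linear solves. Their bound holds in the limit of infinitely many iterations and assumes that the iterates converge. We prove a finite-time guarantee for the entire inference problem. If $\delta\le 1/4$ at order $3d$ and SBL has a solution with at most $d$ active indices, a new algorithm computes its posterior means and variances to root-mean-square error $\epsilon$ with $O(\log(R/\epsilon)+\delta^4/\epsilon^2)$ matrix-vector products in total, where $R$ is a signal-to-noise ratio. The algorithm starts from zero and solves no linear system. Its product count has no dependence on the dimensions, not even a logarithmic one. We also show that no adaptive algorithm has a better dimension-free rate, even if only the posterior mean is required.

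## I. Introduction

Sparse coding asks for a vector $z\in\mathbb R^D$ with few non-zero entries that explains the measurements
$$y=\Phi z+\varepsilon,\tag{1}$$
where $\Phi\in\mathbb R^{N\times D}$ is a dictionary and $\varepsilon$ is noise. *Sparse Bayesian learning* (SBL) [2], [3] gives each entry of $z$ a Gaussian prior and fits the prior precisions to the data. It returns error bars along with a point estimate, but its usual implementation inverts a large matrix at every iteration.

Lin, Song, Bilgic and Ba [1] removed this inversion with *covariance-free expectation-maximization* (CoFEM). Each of its $T$ iterations estimates the posterior variances from $K$ probe vectors, and each probe requires $U$ conjugate gradient (CG) steps. Theorems 1 and 2 of [1] explain why $K$ and $U$ need not grow with $D$. Suppose that the iterates converge, with $d$ active indices, and that $\Phi$ has restricted isometry constant $\delta$ at order $d$. Then the standard deviation of the $j$-th variance estimate satisfies
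$$\lim_{t\to\infty}\nu_j^{(t)}\le\frac1{\sqrt K}\cdot\frac{\delta}{\beta(1-\delta)},\tag{2}$$
where $\beta$ is the noise precision, and the limiting CG error is exponentially small in $U$ [1, Corollaries 3 and 4].

These results leave the total cost of SBL undetermined. They do not bound $T$, they do not cover any finite iteration, and they do not track how estimation errors affect the learned precisions. Moreover, we show in Proposition 1 that CoFEM's own iterates almost surely do not converge unless the active columns are exactly orthogonal.

### A. Contributions

We determine the dimension-free cost of SBL on restricted isometries, up to constant factors. Throughout, a *product* means one multiplication of a vector by $\Phi$ or $\Phi^\top$.

*Methodology (Section III):* We introduce **solver-free inference (SoFI)**, which has the same target as exact expectation-maximization. It uses at most $4(T+K)$ products in total, whereas CoFEM uses $O(TUK)$.

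*Upper bounds (Sections IV-A to IV-C):* Theorem 1 replaces Eq. (2) by a bound of order $\delta^2/\sqrt K$ that holds at every iteration. Our main result, Theorem 2, bounds the distance from SoFI's output to the exact SBL solution by $\rho^TR+O(\delta^2/\sqrt K)$, with $\rho<1$. Convergence thus becomes a conclusion. The price is a stronger condition than in [1]: unit-norm columns and $\delta\le1/4$ at order $3d$.

*Lower bound (Section IV-D):* Theorem 3 shows that every algorithm making $Q\le d/18$ products has error $\Omega(\delta^2/\sqrt Q)$, for the means as well as the variances.

The paper is theoretical, and we have not optimized numerical constants.

## II. Sparse Bayesian Learning

### A. Generative Model

The SBL model is $z\sim\mathcal N(0,\mathrm{diag}\{\alpha\}^{-1})$ and $y\mid z\sim\mathcal N(\Phi z,\beta^{-1}I)$. Multiplying $y$ and $z$ by $\sqrt\beta$, we take $\beta=1$. To restore units, divide errors in means by $\sqrt\beta$ and errors in variances by $\beta$.

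We assume throughout that the columns of $\Phi$ have unit norm. Known column norms can be absorbed into $\alpha$, and our hypotheses then refer to the normalized dictionary. Define
$$b:=\Phi^\top y,\qquad \Delta:=\Phi^\top\Phi-I,$$
so that $\Delta$ has zero diagonal. We say that $\Phi$ satisfies the *$(d,\delta)$-restricted isometry property* (RIP) if $\|\Delta_{\Omega,\Omega}\|_2\le\delta$ whenever $|\Omega|\le d$. We always take $1\le d\le D$ and $0<\delta<1$, and write $\tau:=\delta/(1-\delta)$.

Let $\gamma_j:=1/\alpha_j\in[0,\infty)$ and $\Gamma:=\mathrm{diag}\{\gamma\}$. Index $j$ is *active* if $\gamma_j>0$. Maximizing the marginal likelihood amounts to minimizing
$$\mathcal L:=\log\det(I+\Phi\Gamma\Phi^\top)+y^\top(I+\Phi\Gamma\Phi^\top)^{-1}y.\tag{3}$$
Since $\mathcal L\ge\log(1+\max_j\gamma_j)$, it attains its minimum on every non-empty closed set of vectors $\gamma$. The posterior of $z$ is $\mathcal N(\mu,\Sigma)$, with
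$$\Sigma=(I+\Gamma\Phi^\top\Phi)^{-1}\Gamma,\qquad\mu=\Sigma b.\tag{4}$$

### B. Exact and Covariance-Free Expectation-Maximization

Expectation-maximization (EM) repeats the update $\gamma_j\leftarrow\mu_j^2+\Sigma_{j,j}$. CoFEM replaces $\Sigma_{j,j}$ by the estimator $K^{-1}\sum_kg_{k,j}(\Sigma g_k)_j$ of [4], with fresh uniform sign vectors $g_k$ at each iteration. The proofs in [1] apply to any convergent sequence of precisions. However, CoFEM rarely produces one.

**Proposition 1.** *Run CoFEM with fixed $K$ and exact linear solves. Almost surely, if $\alpha^{(t)}\to\hat\alpha\in(0,\infty]^D$, then the active columns of $\Phi$ are pairwise orthogonal.*

*Proof.* Almost surely, for each $g\in\{\pm1\}^D$ there are infinitely many iterations in which all $K$ probes equal $g$. If $\alpha^{(t)}$ converges, then so do $\mu^{(t)}$, $\Sigma^{(t)}$ and the variance estimates $\gamma_j^{(t+1)}-(\mu_j^{(t)})^2$. Taking limits along these subsequences shows that $g_j(\hat\Sigma g)_j$ does not depend on $g$. Hence $\hat\Sigma$ is diagonal. On the active set $\mathcal S$, it is the inverse of $\Phi_{\mathcal S}^\top\Phi_{\mathcal S}+\mathrm{diag}\{\hat\alpha_{\mathcal S}\}$. ∎

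### C. Previous Guarantees

One line of work treats a *fixed* matrix. The estimator of [4] was analyzed further in [5], [6], and Amsel et al. [7] proved that its Monte Carlo rate is optimal for general matrices. Variances can also be estimated from exact posterior samples [8], each of which costs a linear solve. The Rao–Blackwellized estimator of Sidén et al. [9] then has standard deviation $\sqrt{2/K}\,(\Sigma_{j,j}-1/(\Sigma^{-1})_{j,j})$. Under RIP this is of order $\delta^2/\sqrt K$, so the quadratic dependence on $\delta$ for fixed $\alpha$ and exact samples is implicit in [9]. Lin et al. [10] bound the error of likelihood gradients computed from samples and truncated solvers.

A second line treats the optimization of Eq. (3) with *exact* posterior moments. Tipping and Faul [11] optimize one coordinate at a time. Ollila et al. [12] analyze damped parallel updates and prove an $O(T^{-1/2})$ stationarity rate for arbitrary dictionaries. Their iterations cost $O(DN^2)$ operations each.

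To our knowledge, no previous result bounds the total number of products needed for SBL independently of the dimension.

## III. Solver-Free Inference

### A. Reparameterization

We work with $p_j:=\gamma_j/(1+\gamma_j)\in[0,1)$ and $P:=\mathrm{diag}\{p\}$. Define the following functions of $p$:
$$u:=b-\Delta\mu,\qquad h_j:=(\Delta\Sigma\Delta)_{j,j}\ge0,\qquad H:=\Delta-\Delta\Sigma\Delta.$$

**Lemma 1.** *For every $p\in[0,1)^D$,*
$$\Sigma=P^{1/2}(I+P^{1/2}\Delta P^{1/2})^{-1}P^{1/2},\tag{5}$$
$$\mu_j=p_ju_j,\qquad\Sigma_{j,j}=p_j+p_j^2h_j,\tag{6}$$
$$\frac{\partial\mathcal L}{\partial p_j}=\frac1{1-p_j}-u_j^2-h_j,\qquad\frac{\partial h_j}{\partial p_k}=H_{j,k}^2.\tag{7}$$

*Proof.* Since $I+\Gamma\Phi^\top\Phi=(I+\Gamma)(I+P\Delta)$, we have $(I+P\Delta)\Sigma=P$. This gives Eq. (5) and $\mu=Pu$. Substituting $\Sigma=P-\Sigma\Delta P$ into its transpose gives $\Sigma=P-P\Delta P+P\Delta\Sigma\Delta P$, which proves Eq. (6).

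Next, $(I+P\Delta)^{-1}=I-\Sigma\Delta$. Differentiating $(I+P\Delta)\Sigma=P$ therefore gives
$$\partial\Sigma/\partial p_k=(I-\Sigma\Delta)\,\mathbf e_k\mathbf e_k^\top\,(I-\Delta\Sigma),$$
where $\mathbf e_k$ is the $k$-th coordinate vector. This yields the derivative of $h_j$, and also $\partial(b^\top\Sigma b)/\partial p_j=u_j^2$. By the Woodbury identity,
$$\mathcal L=\|y\|_2^2-\sum_j\log(1-p_j)+\log\det(I+P\Delta)-b^\top\Sigma b.\tag{8}$$
The derivative of the log-determinant in $p_j$ is $H_{j,j}=-h_j$. ∎

Let
$$q(u,h):=1-\frac1{\max\{1,\,u^2+h\}}.$$
By Eq. (7), the Karush–Kuhn–Tucker (KKT) conditions for minimizing $\mathcal L$ are exactly
$$p_j=q(u_j,h_j),\qquad j=1,\dots,D.\tag{9}$$
Related fixed-point forms of these conditions appear in [11], [12]. The advantage of Eq. (9) is that the covariance enters only through $\mu$ and the small correction $h$.

### B. Variance Estimation Without Linear Systems

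Draw independent probes $g_0,\dots,g_K\sim\mathcal N(0,I_D)$, set $f_0=0$, and compute
$$f_k=\Delta\Big(P^{1/2}\,\frac{g_{k-1}+g_k}{\sqrt2}-Pf_{k-1}\Big),\qquad\tilde h_j=\frac1K\sum_{k=1}^Kf_{k,j}^2.\tag{10}$$
Each step costs two products. This construction joins two known ideas. Estimating $\Sigma_{j,j}$ through $h_j$ is the Rao–Blackwellization of [9]. Averaging consecutive noise vectors is the Leimkuhler–Matthews discretization [13], whose stationary covariance is exact for Gaussian targets.

### C. Thresholding

SoFI iterates Eq. (9) and keeps only $d$ indices, in the manner of iterative hard thresholding [14] and its inexact versions [16]. This lets us apply RIP from the first iteration onward.

> **Algorithm 1** SoFI$(y,\Phi,d,K_1,\dots,K_T)$
>
> 1. Set $b\leftarrow\Phi^\top y$, $m^{(0)}\leftarrow0$ and $p^{(0)}\leftarrow0$.
> 2. For $t=1,\dots,T$:
>    - Compute $\tilde u\leftarrow b-\Delta m^{(t-1)}$.
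>    - Compute $\tilde h$ by Eq. (10), with $p=p^{(t-1)}$, $K=K_t$ and fresh probes.
>    - Let $\mathcal I$ consist of $d$ indices with the largest values of $\tilde u_j^2+\tilde h_j$.
>    - Set $p_j^{(t)}\leftarrow q(\tilde u_j,\tilde h_j)$ for $j\in\mathcal I$, and $p_j^{(t)}\leftarrow0$ otherwise.
>    - Set $m_j^{(t)}\leftarrow p_j^{(t)}\tilde u_j$ and $s_j^{(t)}\leftarrow p_j^{(t)}+(p_j^{(t)})^2\tilde h_j$ for all $j$.
> 3. Return $p^{(T)}$, the means $m^{(T)}$ and the variances $s^{(T)}$.

### D. Complexity Comparisons

Algorithm 1 makes $1+2T+2\sum_tK_t$ products and does $O(D)$ further work per product. Probes can be generated as needed, so it uses $O(N+D)$ space. Table I compares it with earlier methods under the schedule of Corollary 2.

**Table I. Costs and guarantees.**

| Method | Cost | Quantity controlled | Bound |
|---|---|---|---|
| CoFEM [1] | $O(TUK)$ products | one variance estimate, as $t\to\infty$ | $O(\delta/\sqrt K)$ |
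| Sidén et al. [9] | $K$ exact samples | variances at a fixed $\alpha$ | $O(\delta^2/\sqrt K)$ |
| Ollila et al. [12] | $O(TDN^2)$ operations | stationarity, any dictionary | $O(T^{-1/2})$ |
| SoFI | $4(T+K)$ products | distance to the SBL solution | $\rho^TR+O(\delta^2/\sqrt K)$ |

## IV. Theoretical Analysis of SoFI

We measure error against the following target, which does not refer to any algorithm.

**Definition 1 (SBL Solution).** *A vector $\hat p\in[0,1)^D$ is an SBL solution if it satisfies Eq. (9). It is $d$-sparse if it has at most $d$ non-zero entries.*

Every local minimizer of $\mathcal L$ is an SBL solution. So is every limit of exact EM started from $\gamma>0$. Indeed, by Lemma 1 the EM update is $\gamma_j\leftarrow\gamma_j-p_j^2\,\partial\mathcal L/\partial p_j$. At a limit with $\hat\gamma_j>0$, the derivative must vanish. At a limit with $\hat\gamma_j=0$, it cannot be negative, since the positive sequence $\gamma_j^{(t)}$ would then eventually increase. Thus, if exact EM satisfies the convergence hypothesis of [1] with at most $d$ active indices, its limit is a $d$-sparse SBL solution.

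**Notation.** Hats denote quantities evaluated at $\hat p$, and $\hat s_j:=\hat\Sigma_{j,j}$. We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|x\|_{(k)}:=\max_{|\mathcal J|\le k}\|x_{\mathcal J}\|$. For a random scalar or vector $X$, let $\mathrm{rms}(X):=(\mathbb E\|X\|^2)^{1/2}$.

### A. A Theory for a Single Iteration

Our first result covers every sparse $p$, and it includes the bias caused by not solving a linear system.

**Theorem 1.** *Let $p\in[0,1)^D$ have at most $d$ non-zero entries, and let $\tilde h$ be given by Eq. (10) with any $K\ge1$. If $\Phi$ satisfies $(d,\delta)$-RIP, then for every $j$,*
$$\mathrm{rms}\big(p_j+p_j^2\tilde h_j-\Sigma_{j,j}\big)\le\frac{3p_j^2\tau^2}{\sqrt K}.\tag{11}$$
*If $\Phi$ satisfies $(3d,\delta)$-RIP, then also*
$$\mathrm{rms}\big(\|\tilde h-h\|_{(2d)}\big)\le80\,\tau^2\sqrt{d/K}.\tag{12}$$

We note two consequences. (1) The right side of Eq. (2) is $\tau/\sqrt K$ in our units. Eq. (11) is smaller for all $\delta\le1/4$, and quadratically so as $\delta\to0$, although each probe now costs only two products. (2) Eq. (12) controls the worst $2d$ of all $D$ errors, which is what the selection of $\mathcal I$ requires. A union bound would introduce a dependence on $\log(D/d)$. We avoid it by showing that RIP limits the number of noisy coordinates. Appendix A contains the proof.

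### B. A Theory for the Total Number of Products

To follow errors across iterations, we need two stability estimates.

**Lemma 2.** *Let $p,p'\in[0,1)^D$ be supported in $\Omega$, and let $\|\Delta_{\Omega,\Omega}\|\le\delta$. Then $\|\Sigma(p)\|\le1/(1-\delta)$, we have $h_j(p)\le\delta\tau$ for $j\in\Omega$, and*
$$\|(h(p)-h(p'))_\Omega\|\le\tau^2\|p-p'\|.$$

*Proof.* By Eq. (5), $\Sigma$ is supported in $\Omega\times\Omega$ and has norm at most $1/(1-\delta)$. Hence $\|(\Delta\Sigma\Delta)_{\Omega,\Omega}\|\le\delta\tau$ and $\|H_{\Omega,\Omega}\|\le\delta+\delta\tau=\tau$. By Eq. (7), the Jacobian of $p_\Omega\mapsto h_\Omega$ is symmetric and non-negative, with row sums at most $\tau^2$. Its norm is therefore at most $\tau^2$ along the segment from $p$ to $p'$. ∎

**Lemma 3.** *Let $\psi(u,h):=\sqrt{u^2+h}\;q(u,h)$. On $\mathbb R\times[0,\infty)$, each function $F\in\{q,\,uq,\,\psi\}$ satisfies*
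$$|F(u,h)-F(u',h')|\le2|u-u'|+|h-h'|.$$

*Proof.* The functions are continuous and vanish where $w:=u^2+h\le1$. Where $w>1$, their gradients are
$$\Big(\frac{2u}{w^2},\frac1{w^2}\Big),\qquad\Big(1-\frac1w+\frac{2u^2}{w^2},\frac u{w^2}\Big),\qquad\frac{1+1/w}{2\sqrt w}\,(2u,1).$$
Since $u^2\le w$, the two components are bounded in absolute value by $2$ and $1$. ∎

We can now state our main result. Let $\varphi:=(1+\sqrt5)/2$.

**Theorem 2.** *Let $\Phi$ satisfy $(3d,\delta)$-RIP with $\delta\le1/4$, and let $\hat p$ be a $d$-sparse SBL solution. Define*
$$\rho:=\varphi(2\delta+\tau^2)\le\min\{4\delta,\,0.99\},\qquad R:=1+2\|b\|_{(d)}/\sqrt d,$$
*and measure the error of Algorithm 1 by*
$$\mathcal E_T:=\frac1{\sqrt d}\,\mathrm{rms}\Big(\max\Big\{\|p^{(T)}-\hat p\|,\ \|m^{(T)}-\hat\mu\|,\ \tfrac12\|s^{(T)}-\hat s\|\Big\}\Big).$$
*Then, for all positive integers $T,K_1,\dots,K_T$,*
$$\mathcal E_T\le\rho^TR+130\,\tau^2\sum_{t=1}^T\frac{\rho^{T-t}}{\sqrt{K_t}}.\tag{13}$$

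Three features deserve comment. (1) The norms run over all $D$ coordinates but are normalized only by $\sqrt d$. (2) No gap between active and inactive indices is assumed. (3) Early errors are forgotten geometrically, so most probes should be spent in the last few iterations. Appendix B contains the proof.

**Corollary 1.** *In Theorem 2, the $d$-sparse SBL solution is unique. With $K_t=t^2$, the iterates converge to $(\hat p,\hat\mu,\hat s)$ almost surely.*

*Proof.* Eq. (13) gives $\mathcal E_T=O(1/T)$, so the squared errors are almost surely summable. The algorithm does not depend on $\hat p$, which gives uniqueness. ∎

**Corollary 2.** *In Theorem 2, take $K_t=\lceil K/(T-t+1)^2\rceil$ for an integer $K\ge1$. Then SoFI makes at most $4(T+K)$ products, and*
$$\mathcal E_T\le\rho^TR+\frac{130\,\tau^2}{(1-\rho)^2\sqrt K}.$$
*Hence error $\epsilon\le1/2$ is reached with $O(\log(R/\epsilon)+\delta^4/\epsilon^2)$ products, with an absolute implied constant.*

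*Proof.* We have $\sum_tK_t\le T-1+2K$ and $\sum_{i\ge0}(i+1)\rho^i=(1-\rho)^{-2}$. ∎

Some restriction on $\delta$ is necessary. Take $D=d=2$, $\Delta_{1,2}=-\delta$ and $b=(1,1)$. Then $p=0$ is an SBL solution, while Eq. (8) gives
$$\mathcal L(x,x)-\mathcal L(0,0)=(1-2\delta-\delta^2)x^2+O(x^3).$$
For $\delta>\sqrt2-1$, the minimizer of $\mathcal L$ is thus a second solution, and no algorithm can converge to both.

### C. A Theory for Compressed Sensing Data

The existence of a sparse solution can be verified from the data model. The proof adapts the familiar argument that bounds the size of a Lasso support.

**Proposition 2.** *Let $y=\Phi z^*+\varepsilon$, where $z^*$ has at most $k\ge1$ non-zero entries and $\|\Phi^\top\varepsilon\|_\infty\le1/4$. Let $d=2k$, and let $\Phi$ satisfy $(3d,\delta)$-RIP with $\delta\le1/4$. Then a $d$-sparse SBL solution exists.*

*Proof.* Minimize $\mathcal L$ over all $p$ with at most $k$ active indices outside $\mathrm{supp}(z^*)$. Let $\mathcal F$ be the set of these indices at a minimizer, and let $\Omega:=\mathrm{supp}(z^*)\cup\mathcal F$. Eq. (9) holds on $\Omega$. If $|\mathcal F|<k$, any single coordinate may be varied, so Eq. (9) holds everywhere and we are done.

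Suppose that $|\mathcal F|=k$. With $v:=\mu-z^*$ and $\zeta:=\Phi^\top\varepsilon$, we have
$$u=z^*+\zeta-\Delta v,\qquad u-\mu=\zeta-(I+\Delta)v.$$
For $j\in\Omega$, Eqs. (6) and (9) give $|u_j-\mu_j|=|u_j|/\max\{1,u_j^2+h_j\}\le1$. Since $v$ is supported in $\Omega$, it follows that $(1-\delta)\|v\|\le\frac54\sqrt{2k}$. Therefore
$$\|u_{\mathcal F}\|\le\tfrac14\sqrt k+\delta\|v\|<0.84\sqrt k.$$
But for $j\in\mathcal F$, Eq. (9) and Lemma 2 give $u_j^2>1-h_j\ge11/12$, a contradiction. ∎

In the original units, Gaussian noise of variance $\sigma^2$ meets this condition with probability at least $1-2/D$ if $1/\beta\ge64\sigma^2\log D$. Corollary 2 then applies with no assumption on the behavior of any algorithm. For larger $\beta$, the active set may be too large for the RIP hypothesis, both here and in Eq. (2).

### D. A Matching Lower Bound

**Theorem 3.** *Let $\delta\le1/4$, $Q\ge1$ and $18Q\le d\le D$. There are a fixed vector $y$ and a random dictionary $\Phi$, always satisfying the hypotheses of Theorem 2 with $R\le5$, for which the following holds. If a randomized algorithm accesses $\Phi$ through $Q$ adaptively chosen products and returns $m,s\in\mathbb R^D$, then*
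$$\frac1{\sqrt d}\min\big\{\mathrm{rms}(m-\hat\mu),\ \mathrm{rms}(s-\hat s)\big\}\ge10^{-4}\,\frac{\delta^2}{\sqrt Q}.$$

To compare this with Corollary 2, let $Q\ge16$ and $T=K=\lfloor Q/8\rfloor$. For $R\le5$ we have $\rho^TR\le80\delta^2(0.99)^{T-2}$. The minimax error over this class is therefore
$$\Theta\big(\delta^2/\sqrt Q\big)\qquad\text{for }16\le Q\le d/18.$$

The bound on $m$ isolates the cost of learning the prior. If $\hat\alpha$ were known, CG would compute $\hat\mu$ with error exponentially small in $Q$.

The proof, in Appendix C, uses the fact that a rotation-invariant random matrix remains random on the directions not yet queried. This idea comes from earlier query lower bounds [17], [7]. The new step is to carry that randomness through the nonlinear equations (9).

## V. Conclusion

We replaced the conditional, asymptotic guarantees for covariance-free SBL by a finite-time bound on the distance to the exact solution. On restricted isometries with $\delta\le1/4$ at order $3d$, the whole computation takes $O(\log(R/\epsilon)+\delta^4/\epsilon^2)$ products, and the second term is unavoidable in high dimensions. Our analysis does not cover $1/4<\delta\le\sqrt2-1$, or solutions too dense for RIP.

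## Appendix A: Proof of Theorem 1

Choose a set $\mathcal I\supseteq\mathrm{supp}(p)$ of size $d$, and define
$$E:=(P^{1/2}\Delta P^{1/2})_{\mathcal I,\mathcal I},\qquad a_j:=(P^{1/2}\Delta\mathbf e_j)_{\mathcal I},\qquad n_k:=(g_{k-1}+g_k)_{\mathcal I}/\sqrt2.$$
Then $\|E\|\le\delta$. We also have $\|a_j\|\le\delta$ for $j\in\mathcal I$ under $(d,\delta)$-RIP, and for all $j$ under $(3d,\delta)$-RIP. We consider only such $j$, since Eq. (11) is trivial when $p_j=0$. By Eqs. (5) and (10),
$$h_j=a_j^\top(I+E)^{-1}a_j,\qquad f_{k,j}=a_j^\top x_k,$$
where $x_0=0$ and $x_k=-Ex_{k-1}+n_k$.

*Step 1: Bias.* Let $V_k:=\mathbb E[x_kx_k^\top]$, so that $V_1=I$. For $k\ge2$ we have $\mathbb E[x_{k-1}n_k^\top]=I/2$, and hence $V_k=EV_{k-1}E+I-E$. By induction, $V_k=(I+E^{2k-1})(I+E)^{-1}$. Thus
$$|\mathbb E\tilde h_j-h_j|\le\frac{\delta^2}{K(1-\delta)}\sum_{k\ge1}\delta^{2k-1}\le\frac{\tau^2}K.\tag{14}$$

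*Step 2: Variance.* The stacked vector $(n_1,\dots,n_K)$ has covariance at most $2I$. The vector $x:=(x_1,\dots,x_K)$ is its image under $(I+S\otimes E)^{-1}$, where $S$ is the lower shift matrix. This map has norm at most $1/(1-\delta)$. So $x$ is a centered Gaussian vector with covariance
$$C\preceq\Lambda I,\qquad\Lambda:=2/(1-\delta)^2.$$

Let $W:=K^{-1}\sum_k(x_kx_k^\top-V_k)$. For unit vectors $v,v'$, the variable $v^\top Wv'$ is a centered quadratic form in $x$. Its symmetric matrix $M$ satisfies $\|M\|_F^2\le1/K$. Therefore
$$\mathbb E(v^\top Wv')^2=2\|C^{1/2}MC^{1/2}\|_F^2\le2\Lambda^2/K.\tag{15}$$
In particular, $\xi_j:=\tilde h_j-\mathbb E\tilde h_j=a_j^\top Wa_j$ has variance at most $8\tau^4/K$. Together with Eqs. (14) and (6), this proves Eq. (11).

From now on, assume $(3d,\delta)$-RIP. Set
$$\omega_j:=\|a_j\|^2/\delta^2\in[0,1],\qquad Z_j:=\sqrt K\,|\xi_j|/(\Lambda\delta^2).$$
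Call $j$ *heavy* if $\omega_j\ge1/d$, and *light* otherwise.

*Step 3: Counting heavy indices.* We claim that
$$\sum_{j\text{ heavy}}e^{-2/\omega_j}\le6d.\tag{16}$$
For every $v\in\mathbb R^d$ and $|\mathcal J|\le2d$, RIP on $\mathcal I\cup\mathcal J$ gives $\sum_{j\in\mathcal J}(a_j^\top v)^2\le\delta^2\|v\|^2$. Hence fewer than $2d$ indices satisfy
$$(a_j^\top v)^2>\delta^2\|v\|^2/(2d).\tag{17}$$

Now let $v\sim\mathcal N(0,I_d)$. By rotation invariance, event (17) has the same probability as
$$(2d\omega_j-1)v_1^2>v_2^2+\dots+v_d^2.$$
For heavy $j$ we have $2d\omega_j-1\ge d\omega_j$. The event therefore occurs whenever $v_1^2>2/\omega_j$ and $v_2^2+\dots+v_d^2\le2d$. These two conditions are independent, and the second has probability at least $1/2$ by Markov's inequality. For the first, we use that for $a\ge0$,
$$\Pr(|v_1|>a)=\sqrt{2/\pi}\int_0^\infty e^{-(a+r)^2/2}\,dr\ge\sqrt{2/\pi}\,e^{-a^2}\!\int_0^\infty e^{-r^2}dr=\frac{e^{-a^2}}{\sqrt2}.$$
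So event (17) has probability at least $e^{-2/\omega_j}/(2\sqrt2)$. These probabilities sum to at most $2d$, which proves Eq. (16).

*Step 4: Errors at heavy indices.* The covariance of $(a_j^\top x_k)_{k\le K}$ has eigenvalues $\lambda_k\le\Lambda\delta^2\omega_j$. Moreover, $\xi_j$ is distributed as $K^{-1}\sum_k\lambda_k(G_k^2-1)$ with independent standard Gaussians $G_k$. For $|\theta|\le1/4$,
$$\mathbb Ee^{\theta(G_k^2-1)}=e^{-\theta}(1-2\theta)^{-1/2}\le e^{2\theta^2}.$$
Hence $\mathbb Ee^{Z_j/(4\omega_j)}\le2e^{1/8}<3$, and so $\Pr(Z_j>r)\le3e^{-r/(4\omega_j)}$. It follows that
$$\mathbb E(Z_j-8)_+^2\le\int_0^\infty6r\,e^{-(8+r)/(4\omega_j)}\,dr\le96\,e^{-2/\omega_j}.$$
By Eq. (16), the sum of these expectations over heavy $j$ is at most $576d$.

*Step 5: Errors at light indices.* Every light $j$ satisfies $Z_j\le\sqrt K\|W\|_F/(\Lambda d)$. Eq. (15) gives $\mathbb E\|W\|_F^2\le2\Lambda^2d^2/K$. Thus $\mathbb E\max_{j\text{ light}}Z_j^2\le2$, however many light indices there are.

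*Step 6: Conclusion.* With an empty maximum read as zero,
$$\|Z\|_{(2d)}\le8\sqrt{2d}+\Big(\sum_{j\text{ heavy}}(Z_j-8)_+^2\Big)^{1/2}+\sqrt{2d}\max_{j\text{ light}}Z_j.$$
Hence $\mathrm{rms}(\|Z\|_{(2d)})\le(8\sqrt2+24+2)\sqrt d<38\sqrt d$. Multiplying by $\Lambda\delta^2/\sqrt K=2\tau^2/\sqrt K$ and adding the bias $\sqrt{2d}\,\tau^2/K$ from Eq. (14) proves Eq. (12). ∎

## Appendix B: Proof of Theorem 2

For $t\ge1$, let $e_t$ be the maximum that appears in the definition of $\mathcal E_t$. Let $e_0:=\max\{\|\hat p\|,\|\hat\mu\|\}$ and $\mathcal S:=\mathrm{supp}(\hat p)$. We have $\|\hat p\|\le\sqrt d$, and Lemma 2 gives $\|\hat\mu\|\le\frac43\|b_{\mathcal S}\|$. Thus $e_0\le R\sqrt d$.

Fix $t\ge1$, and let $\tilde u,\tilde h,\mathcal I$ be computed in iteration $t$. Define
$$\mathcal J:=\mathcal I\cup\mathcal S,\qquad\eta_j:=2|\tilde u_j-\hat u_j|+|\tilde h_j-\hat h_j|.$$

*Step 1: Thresholding.* We show that
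$$e_t\le\varphi\|\eta_{\mathcal J}\|.\tag{18}$$
The argument adapts the golden-ratio bound for hard thresholding [15].

All three errors vanish outside $\mathcal J$. By Eqs. (6) and (9), $\hat p_j=q(\hat u_j,\hat h_j)$ and $\hat\mu_j=\hat u_j\,q(\hat u_j,\hat h_j)$. So for $j\in\mathcal I$, Lemma 3 bounds both $|p_j^{(t)}-\hat p_j|$ and $|m_j^{(t)}-\hat\mu_j|$ by $\eta_j$.

Since $|\mathcal S|\le|\mathcal I|$, we can pair each $i\in\mathcal S\setminus\mathcal I$ with a distinct $j\in\mathcal I\setminus\mathcal S$. The function $\psi$ is non-decreasing in $u^2+h$ and dominates both $q$ and $|uq|$. It vanishes at $(\hat u_j,\hat h_j)$ because $\hat p_j=0$. Lemma 3 and the choice of $\mathcal I$ then give
$$\max\{\hat p_i,|\hat\mu_i|\}\le\psi(\tilde u_i,\tilde h_i)+\eta_i\le\psi(\tilde u_j,\tilde h_j)+\eta_i\le\eta_j+\eta_i.$$
The pair contributes at most $\eta_j^2+(\eta_i+\eta_j)^2$ to either squared error. This is at most $\varphi^2(\eta_i^2+\eta_j^2)$, since $\varphi^2$ is the largest eigenvalue of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Hence $\|p^{(t)}-\hat p\|$ and $\|m^{(t)}-\hat\mu\|$ are at most $\varphi\|\eta_{\mathcal J}\|$.

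For the variances, Eq. (6) gives
$$s_j^{(t)}-\hat s_j=(p_j^{(t)}-\hat p_j)\big(1+(p_j^{(t)}+\hat p_j)\hat h_j\big)+(p_j^{(t)})^2(\tilde h_j-\hat h_j).\tag{19}$$
By Lemma 2, $\hat h_j\le1/12$ on $\mathcal J$. So $\|s^{(t)}-\hat s\|\le(\frac76\varphi+1)\|\eta_{\mathcal J}\|\le2\varphi\|\eta_{\mathcal J}\|$, which completes Eq. (18).

*Step 2: Contraction.* The set $\Omega:=\mathcal J\cup\mathrm{supp}(p^{(t-1)})$ has at most $3d$ elements, and it contains the supports of $m^{(t-1)}$ and $\hat\mu$. RIP and Lemma 2 give
$$\|(\tilde u-\hat u)_{\mathcal J}\|\le\delta e_{t-1},\qquad\|(h(p^{(t-1)})-\hat h)_{\mathcal J}\|\le\tau^2e_{t-1}.$$
Since $|\mathcal J|\le2d$, Eq. (18) yields
$$e_t\le\rho\,e_{t-1}+\varphi\,\|\tilde h-h(p^{(t-1)})\|_{(2d)}.$$

The probes of iteration $t$ are independent of $p^{(t-1)}$, so Eq. (12) applies conditionally on the past. By Minkowski's inequality and $80\varphi<130$,
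$$\mathrm{rms}(e_t)\le\rho\,\mathrm{rms}(e_{t-1})+130\,\tau^2\sqrt{d/K_t}.$$
Iterating proves Eq. (13). ∎

## Appendix C: Proof of Theorem 3

*Step 1: Construction.* Set
$$\delta_0:=\delta/4,\qquad r:=4Q,\qquad n:=2r+1,\qquad B:=\lfloor d/(2n)\rfloor.$$
Since $2n\le18Q\le d$, we have $B\ge1$ and $B\ge d/(36Q)$. Let $\Pi_1,\dots,\Pi_B$ be orthogonal projections onto independent, uniformly random $r$-dimensional subspaces of $\mathbf 1^\perp\subset\mathbb R^n$. Define
$$\Delta:=\delta_0\bigoplus_{i=1}^B\begin{pmatrix}0&\Pi_i\\\Pi_i&0\end{pmatrix},\qquad\Phi:=(I+\Delta)^{1/2},\qquad y:=2\cdot\mathbf 1.$$
The columns of $\Phi$ have unit norm, $\|\Delta\|=\delta_0$, and $\Delta\mathbf 1=0$. Thus $b=2\cdot\mathbf 1$ and $R\le5$.

There are $2nB\le d$ columns, so a minimizer of $\mathcal L$ is a $d$-sparse SBL solution. We reach dimension $D$ by appending an identity block with zero data. The added indices have $u_j=h_j=0$, so they are inactive and do not affect the others. We ignore them below. The solution is unique by Corollary 1.

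The eigenvalues of $\Delta$ are $0$ and $\pm\delta_0$, so $\Phi=\Phi^\top$ is a fixed linear combination of $I$, $\Delta$ and $\Delta^2$. Hence each product can be simulated by two multiplications with each $\Pi_i$.

*Step 2: The diagonal remains random.* Fix a block and write $\Pi:=\Pi_i$. Condition on the algorithm's random seed and on all other blocks. The algorithm is now deterministic and makes at most $2Q=r/2$ queries to $\Pi$.

Let $\mathcal V$ be the span of $\mathbf 1$, the queries and their answers. It is $\Pi$-invariant, and the action of $\Pi$ on it is known. A query $v$ adds $\Pi v$ and $(I-\Pi)v$ to $\mathcal V$, so it uses at most one dimension each from the range and the kernel. The restriction of $\Pi$ to $\mathcal V^\perp$ therefore has known rank $r_1\ge r/2$ and nullity $r_0\ge r/2$, with $n':=r_0+r_1\le2r$.

Given the answers, this restriction is a uniformly random projection of rank $r_1$. This follows by induction over the queries: conjugation by an orthogonal map that fixes the enlarged $\mathcal V$ pointwise preserves both the previous conditional law and the new answer.

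Let $w_j$ be the squared norm of the projection of $\mathbf e_j$ onto $\mathcal V^\perp$, so that $\sum_jw_j=n'$. Conditionally, $\Pi_{j,j}$ is a constant plus $w_j$ times a $\mathrm{Beta}(r_1/2,r_0/2)$ variable. By Cauchy–Schwarz and $r\ge4$,
$$\sum_{j=1}^n\mathrm{Var}(\Pi_{j,j}\mid\text{answers})=\frac{2r_0r_1}{n'^2(n'+2)}\sum_jw_j^2\ge\frac{r^2/2}{(2r+1)(2r+2)}\ge\frac1{12}.\tag{20}$$
With no queries, the same identity gives $\sum_j\mathrm{Var}(\Pi_{j,j})=2r^2/((2r+1)(2r+2))\le1/2$.

Let $x\in[0,1]^{2nB}$ be the diagonal of $\Delta^2/\delta_0^2$, which lists the diagonal of each $\Pi_i$ twice. Then
$$\mathbb Ex=(r/n)\mathbf 1,\qquad\mathrm{rms}(x-\mathbb Ex)\le\sqrt B.\tag{21}$$

*Step 3: Approximating the solution.* For a constant vector $p=p_0\mathbf 1$, we have $\Delta\Sigma\Delta=p_0(\Delta^2-p_0\delta_0^2\Delta)/(1-p_0^2\delta_0^2)$. Therefore
$$h(p_0\mathbf 1)=c\,x,\qquad c=c(p_0):=\frac{p_0\delta_0^2}{1-p_0^2\delta_0^2}.$$
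By the intermediate value theorem, we may choose a non-random $p_0\in[3/4,1)$ with $p_0=q(2,\,c(p_0)\,r/n)$. Then $3\delta^2/64\le c\le1/255$. Define
$$\bar p_j:=q(2,cx_j)=1-\frac1{4+cx_j},\qquad\bar\mu_j:=2\bar p_j,\qquad\bar s_j:=\bar p_j+\bar p_j^2\,cx_j.$$
As a function of $x_j\in[0,1]$, the value $\bar p_j$ has slope between $c/18$ and $c/16$. Both $\bar\mu_j$ and $\bar s_j$ have slope at least $c/9$.

Let $e:=\max\{\|\hat p-p_0\mathbf 1\|,\|\hat\mu-2p_0\mathbf 1\|\}$. Using $\Delta\mathbf 1=0$, Lemma 2 and $\delta_0\le1/16$, we get
$$\|\hat u-2\cdot\mathbf 1\|\le e/16,\qquad\|\hat h-cx\|\le e/225.$$
By Lemma 3, both $\|\hat p-\bar p\|$ and $\|\hat\mu-\bar\mu\|$ are at most $0.13e$. The algebraic identity in Eq. (19) then gives
$$\|\hat s-\bar s\|\le(1+2c)(0.13e)+e/225\le0.136e.$$
Finally, the triangle inequality and the choice of $p_0$ give $e\le0.13e+\frac c8\|x-\mathbb Ex\|$. Combining these bounds with Eq. (21),
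$$\max\{\mathrm{rms}(\hat\mu-\bar\mu),\ \mathrm{rms}(\hat s-\bar s)\}\le\frac{0.136}{8\cdot0.87}\,c\sqrt B\le\frac{c\sqrt B}{50}.\tag{22}$$

*Step 4: Conclusion.* If $F$ has slope at least $L\ge0$, then $\mathrm{Var}\,F(X)\ge L^2\,\mathrm{Var}\,X$, as one sees by writing both variances in terms of two independent copies of $X$. The algorithm's output is fixed under the conditioning in Eq. (20). Summing over both halves of all $B$ blocks gives
$$\mathbb E\|m-\bar\mu\|^2\ge(c/9)^2\cdot B/6,$$
and the same bound holds for $\mathbb E\|s-\bar s\|^2$. By Eq. (22), both $\mathrm{rms}(m-\hat\mu)$ and $\mathrm{rms}(s-\hat s)$ are at least
$$c\sqrt B\Big(\frac1{9\sqrt6}-\frac1{50}\Big)\ge\frac{3\delta^2}{64}\cdot\frac16\sqrt{\frac dQ}\cdot\frac1{40}\ge10^{-4}\,\delta^2\sqrt{\frac dQ}.$$
∎

## References

[1] A. Lin, A. H. Song, B. Bilgic, and D. Ba, "Covariance-free sparse Bayesian learning," *IEEE Trans. Signal Process.*, vol. 70, 2022. arXiv:2105.10439.

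[2] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, 2001.

[3] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[4] C. Bekas, E. Kokiopoulou, and Y. Saad, "An estimator for the diagonal of a matrix," *Appl. Numer. Math.*, vol. 57, 2007.

[5] R. A. Baston and Y. Nakatsukasa, "Stochastic diagonal estimation: Probabilistic bounds and an improved algorithm," arXiv:2201.10684, 2022.

[6] P. Dharangutte and C. Musco, "A tight analysis of Hutchinson's diagonal estimator," in *Proc. SOSA*, 2023.

[7] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, and C. Musco, "Fixed-sparsity matrix approximation from matrix-vector products," arXiv:2402.09379, 2024.

[8] G. Papandreou and A. L. Yuille, "Gaussian sampling by local perturbations," in *Proc. NeurIPS*, 2010.

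[9] P. Sidén, F. Lindgren, D. Bolin, and M. Villani, "Efficient covariance approximations for large sparse precision matrices," *J. Comput. Graph. Statist.*, vol. 27, 2018. arXiv:1705.08656.

[10] A. Lin, B. Tolooshams, Y. Atchadé, and D. Ba, "Probabilistic unrolling: Scalable, inverse-free maximum likelihood estimation for latent Gaussian models," in *Proc. ICML*, 2023.

[11] M. E. Tipping and A. C. Faul, "Fast marginal likelihood maximisation for sparse Bayesian models," in *Proc. AISTATS*, 2003.

[12] E. Ollila, M. Esfandiari, D. P. Palomar, and X. Wang, "Efficient SCA algorithms for sparse Bayesian learning," arXiv:2610.34888, 2026.

[13] B. Leimkuhler and C. Matthews, "Rational construction of stochastic numerical methods for molecular sampling," *Appl. Math. Res. Express*, 2013.

[14] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

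[15] J. Shen and P. Li, "A tight bound of hard thresholding," *J. Mach. Learn. Res.*, vol. 18, 2018. arXiv:1605.01656.

[16] N. Nguyen, D. Needell, and T. Woolf, "Linear convergence of stochastic iterative greedy algorithms with sparse constraints," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[17] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.
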